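# THE PRICE OF GAUSSIAN GEOMETRY IN THE CONDITIONAL ENTROPY BOTTLENECK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Conditional Entropy Bottleneck (CEB) is defined by a penalty on $I(X;Z|Y)$, but it is trained with an upper bound: the KL divergence to one Gaussian reference per label. We determine the worst-case cost of this substitution. For $K$ equiprobable labels, the Gaussian objective attains a $1-\varepsilon$ fraction of the ideal gain once its compression weight is divided by $O_\varepsilon(\log K)$ if the references share a covariance, and by $O_\varepsilon(\log K/\log\log K)$ if their variances are learned. Both orders are optimal, even for arbitrary encoders in arbitrary dimension, and full covariances do not improve the second. In particular, there are tasks on which every Gaussian CEB collapses beyond $\beta=1+o(1)$, while ideal CEB keeps almost all label information for every $\beta=o(\log K/\log\log K)$. The cause is that, under weak maximal correlation, a Gaussian conditional KL bounds the *unconditional* information $I(X;Z)$. The matching constructions embed the probability simplex into Gaussian distributions. For a shared covariance we also determine the collapse threshold of every finite task up to a universal constant.

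## 1 INTRODUCTION

A conditional bottleneck involves two choices: which information to penalize, and which family of distributions to measure it against. CEB penalizes the input information that the label does not explain (Fischer, 2020), refining the Information Bottleneck and its variational form (Tishby et al., 2000; Alemi et al., 2017). It usually measures that information against class-conditional Gaussians, which turns compression into a question about the geometry of class anchors.

Recent work makes this geometry the object of design (Anonymous, 2026; Zhang et al., 2026). The Geometric Prior Bottleneck (GPB) of Anonymous (2026) is our starting point. Its authors show that CEB with unrestricted references collapses at a threshold set by a strong data-processing coefficient, and they prevent collapse by prescribing the arrangement of the anchors. They observe that restricting the references can only loosen the KL certificate, and they ask for a geometry that adapts to the data.

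This leaves open how well *any* Gaussian geometry, however well adapted, can represent conditional compression. Gaussian references are exact for jointly Gaussian data (Chechik et al., 2005) and lose nothing for deterministic labels. For general ambiguous labels, we know of no previous result that determines the loss.

We measure the loss by the factor by which the compression weight must be reduced to recover half of the ideal gain. Its worst case over tasks with $K$ equiprobable labels is as follows.

| Reference for label $y$ | Worst-case factor |
|---|---|
| Learned mean, common covariance | $\Theta(\log K)$ |
| Learned mean and diagonal covariance | $\Theta(\log K/\log\log K)$ |
| Learned mean and full covariance | $\Theta(\log K/\log\log K)$ |

Our contributions are: (i) a dimension-free inequality showing that Gaussian references cannot exploit a label with small maximal correlation, even when the label nearly determines the input (Theorem 2.1); (ii) a Gaussian embedding that builds a geometry from any ideal encoder and yields the table above (Theorems 2.3 and 2.4); and (iii) a task-by-task characterization of the common-covariance objective (Theorem 2.5). Appendix A contains the notation, the proofs and further related work.

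## 2 METHOD

### 2.1 LIMITATIONS OF GAUSSIAN CONDITIONAL REFERENCES

Let $X$ and $Y$ take finitely many values, each with positive probability, with $X$ non-constant. An encoder is an arbitrary family of distributions $q_x$ on $\mathbb R^d$. It generates $Z$ with $Y-X-Z$. Given references $r_y$, the certificate is
$$\mathcal K(q,r)=\mathbb E\,\mathrm{KL}(q_X\|r_Y)\ \ge\ I(X;Z|Y).$$
With the best readout, the CEB objective is $H(Y|Z)+\beta\mathcal K$. A collapsed model attains $H(Y)$. We therefore define the *gain* of a reference family $\mathcal F$, and the ideal gain, by
$$G_{\mathcal F}(\beta)=\sup_{d,\ q,\ r\in\mathcal F}\big[I(Y;Z)-\beta\mathcal K(q,r)\big],\qquad G_{\rm id}(\beta)=\sup_q\big[I(Y;Z)-\beta I(X;Z|Y)\big].$$

We consider three families:

- **iso:** $r_y=\mathcal N(m_y,I)$. Any common covariance reduces to this by a linear change of coordinates. This family contains every GPB prior.
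- **diag:** $r_y=\mathcal N(m_y,\Sigma_y)$ with $\Sigma_y\succ0$ diagonal.
- **full:** $r_y=\mathcal N(m_y,\Sigma_y)$ with $\Sigma_y\succ0$ arbitrary.

Thus $0\le G_{\rm iso}\le G_{\rm diag}\le G_{\rm full}\le G_{\rm id}$. The collapse threshold is $\beta_{\mathcal F}=\inf\{\beta>0:G_{\mathcal F}(\beta)=0\}$. The strong data-processing coefficient and the maximal correlation are given by
$$\bar\eta=\sup_{U-X-Y}\frac{I(Y;U)}{I(X;U)},\qquad \rho^2=\sup_g\frac{\operatorname{Var}\mathbb E[g(X)|Y]}{\operatorname{Var}g(X)}.$$
They satisfy $\rho^2\le\bar\eta\le1$ (see Anantharam et al., 2013). The identity $I(X;Z|Y)=I(X;Z)-I(Y;Z)$ gives $\beta_{\rm id}=\bar\eta/(1-\bar\eta)$, the threshold in Anonymous (2026).

**Theorem 2.1 (Gaussian references certify the unconditional information).** *Suppose $\rho<1$. The following hold in every dimension and for every encoder.*

(a) Common covariance. *For iso references, $I(X;Z)\le\mathcal K/(1-\rho^2)$.*

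(b) Arbitrary covariances. *Let $L=1+\log(1/\min_xp(x))$. For all Gaussian references,*
$$I(X;Z)\le\Big(1+400L^3\frac{\rho^2}{1-\rho^2}\Big)\mathcal K.\tag{1}$$

The purpose of a conditional reference is to exempt $I(Y;Z)$ from the penalty. When $\rho^2L^3$ is small, Eq. (1) says that almost nothing is exempted. This can happen even though the input and label share almost all their information.

**Corollary 2.2 (Premature collapse).** *For every $K\ge16$ there are two tasks, each with $X$ and $Y$ uniform on $K$ values, with the following properties.*

(a) *On the first, $\beta_{\rm iso}\le2$, while $G_{\rm id}(\beta)\ge\log K-(1+\beta)\log8$.*

(b) *On the second, $\beta_{\rm full}\le1+C/\log K$, while $G_{\rm id}(\beta)\ge\log K-5(1+\beta)\log\log K$.*

*For $\beta$ above the stated bounds, every optimal encoder for the corresponding Gaussian family is independent of the input.*

Encoders are unrestricted here. These conclusions therefore also hold when the Gaussian references are pushed through a common invertible map, such as a normalizing flow.

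### 2.2 BUILDING THE GEOMETRY FROM THE DATA

An ideal encoder $U$ provides distributions $P_{U|x}$ and $P_{U|y}$, and its penalty is the expected divergence between them. We replace all these distributions by Gaussians using a single random map. The map must keep divergences small, and $U$ must remain recoverable from one Gaussian sample. Put
$$\omega_{\rm iso}(A)=A,\qquad\omega_{\rm diag}(A)=A/\log A.$$

**Theorem 2.3 (Gaussian embedding of the probability simplex).** *Let $Q$ be a positive distribution on a finite set $\mathcal U$, let $0<\delta\le1/20$, and let $\mathcal F\in\{\mathrm{iso},\mathrm{diag}\}$. There is a random variable $W$, and for each of its values a map $\Gamma_W$ from distributions on $\mathcal U$ to Gaussians of type $\mathcal F$ on a finite-dimensional space, with these properties.*

(a) Exact decoding. *There are a randomized decoder and a number $\delta'\le2\delta$ such that, for every $P$, if $Z\sim\Gamma_W(P)$ then the decoder applied to $(W,Z)$ has output law $(1-\delta')P+\delta'Q$.*

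(b) Controlled divergence. *For every $K\ge1$, every $P$, and every $P'\le KQ$,*
$$\mathbb E_W\mathrm{KL}\big(\Gamma_W(P)\|\Gamma_W(P')\big)\le C\log(1/\delta)\ \omega_{\mathcal F}\big(\log(K/\delta)\big)\ \mathrm{KL}(P\|P').\tag{2}$$

Eq. (2) has no additive term. This matters because the conditional penalty may be arbitrarily small while the code carries many nats.

Define the *price* $\Pi_{\mathcal F}(K)$ as the infimum of all $\kappa$ such that $G_{\mathcal F}(\beta)\ge\frac12G_{\rm id}(\kappa\beta)$ for every $\beta>0$ and every task with $K$ equiprobable labels. Our main result determines its order.

**Theorem 2.4 (The price of Gaussian geometry).**

(a) Guarantee for every task. *Let $K\ge16$ and $0<\varepsilon\le1/2$, and suppose every label has probability at least $1/K$. With $C_\varepsilon=C\log^2(1/\varepsilon)$, for all $\beta>0$,*
$$G_{\rm iso}(\beta)\ge(1-\varepsilon)\,G_{\rm id}(C_\varepsilon\beta\log K),\qquad G_{\rm diag}(\beta)\ge(1-\varepsilon)\,G_{\rm id}\Big(C_\varepsilon\beta\frac{\log K}{\log\log K}\Big).$$
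*These bounds hold even if the encoder must be a Gaussian of the same type as the references.*

(b) Optimality. *As $K\to\infty$,*
$$\Pi_{\rm iso}(K)\asymp\log K,\qquad\Pi_{\rm diag}(K)\asymp\Pi_{\rm full}(K)\asymp\frac{\log K}{\log\log K}.$$

None of the constants depends on the number of inputs.

### 2.3 WHAT THE COMMON-COVARIANCE OBJECTIVE LEARNS

For the family containing the GPB priors, we can go beyond the worst case. Define
$$\Psi(\beta)=\min\Big\{I(X;V):\ \mathbb E\operatorname{Var}(g(X)|V)\le\beta\,\mathbb E\operatorname{Var}(g(X)|Y)\ \text{ for all real } g\Big\},$$
where $V$ ranges over outputs of channels from $X$. This is the least information needed to estimate every function of the input as well as the label does, up to a factor $\beta$ in squared error.

**Theorem 2.5 (Characterization for every task).**

(a) Collapse threshold. *We have $\beta_{\rm iso}\ge\rho^2/(1-\rho^2)$ and, for a universal $c>0$,*
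$$c\,\frac{\bar\eta}{1-\rho^2}\le\beta_{\rm iso}\le\frac{\bar\eta}{1-\rho^2}.$$

(b) Optimal value. *For all $\beta\ge1$, $\ \frac12\Psi(2\beta+2)\le G_{\rm iso}(\beta)\le\Psi(\beta)$.*

Up to a constant, passing from ideal to common-covariance references keeps the numerator of the threshold $\bar\eta/(1-\bar\eta)$ and replaces its denominator by the spectral gap $1-\rho^2$. Under strong compression, the objective values a label by how much variance it removes.

## 3 EXAMPLES

**Binary symmetric noise.** The controlled study of Anonymous (2026) uses a uniform bit whose label is flipped with probability $r$. There $\rho^2=\bar\eta=(1-2r)^2$, so Theorem 2.5(a) gives $\beta_{\rm iso}=\beta_{\rm diag}=\beta_{\rm full}=\beta_{\rm id}$. That task cannot show any difference between the thresholds.

**Sparse, unstructured ambiguity.** In Corollary 2.2, each input is compatible with a few labels, and the compatibility graph is an expander. On the first task, every declared geometry with a common covariance has objective at least $H(Y)$ for $\beta\ge2$. The ideal objective is $O(1+\beta)$. Declaring a geometry can forbid collapse, but it cannot close this gap.

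**Learned variances.** On that same task, take $q_x=\mathcal N(ae_x,I_K)$ with $a^2=16\log K$. Let $r_y$ be the diagonal Gaussian with the coordinate means and variances of $Z$ given $y$. At most eight of these variances differ from one, so $\mathcal K\le4\log(1+a^2)$. The largest coordinate of $Z$ identifies $X$ except with probability $Ke^{-a^2/4}=K^{-3}$, so Fano's inequality gives $I(Y;Z)\ge\log K-O(1)$. Hence $\beta_{\rm diag}\gtrsim\log K/\log\log K$, although $\beta_{\rm iso}\le2$. Learning variances can thus matter greatly on a particular task, and some dependence on $L$ in Eq. (1) is necessary.

## 4 CONCLUSION AND LIMITATIONS

**Conclusion.** For every task with $K$ equiprobable labels, some Gaussian geometry reproduces conditional compression up to a logarithmic change in its weight. On some tasks no Gaussian geometry does better. In the worst case, learned variances save a factor of order $\log\log K$, and learned correlations save at most a further constant.

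**Limitations.** The results concern population objectives and sampled representations. The constructions use an unrestricted latent dimension and a free readout, whereas the impossibility results also cover bounded dimensions and tied readouts. We have not optimized the constants or the dependence on $\varepsilon$. The price of references with several Gaussian components per label remains open.

## REFERENCES

A. Alemi, I. Fischer, J. Dillon, and K. Murphy. Deep variational information bottleneck. *ICLR*, 2017.

V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

Anonymous. Declared geometry: A geometric prior bottleneck. Under review for ICLR 2027, 2026.

J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52, 1985.

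G. Chechik, A. Globerson, N. Tishby, and Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 6, 2005.

P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 6, 1996.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 68, 2022.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 176, 2020.

I. Fischer. The conditional entropy bottleneck. *Entropy*, 22(9), 2020.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65, 2002.

B. Geiger and I. Fischer. A comparison of variational bounds for the information bottleneck functional. *Entropy*, 22(11), 2020.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

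C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64, 2018.

N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li. Universal exact compression of differentially private mechanisms. *NeurIPS*, 2024.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.*, 47, 2018.

R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4, 1976.

A. Painsky and N. Tishby. Gaussian lower bound for the information bottleneck limit. arXiv:1711.02421, 2017.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

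N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.

J. Zhang, Y. Li, L. Han, A. Anaissi, and N. H. Tran. Rethinking the information bottleneck: Structured decomposition under label-induced partitions. arXiv:2610.01175, 2026.

## A APPENDIX

### A.1 NOTATION

Logarithms are natural. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ are universal. Symbols introduced inside a proof are local to it.

| Symbol | Meaning |
|---|---|
| $\phi,\Phi$ | standard normal density and distribution function |
| $\ell(v)$ | $v-1-\log v$ |
| $\Delta(s,s')$ | $s\log(s/s')-s+s'$ |
| $D(A\Vert B)$ | $\mathrm{KL}(\mathcal N(0,A)\Vert\mathcal N(0,B))$ |
| $\operatorname{clip}(v;b,b')$ | $\min\{b',\max\{b,v\}\}$ |
| $\Vert\cdot\Vert$ | Euclidean or Frobenius norm |

### A.2 PROOFS AND THEORETICAL ANALYSIS

#### A.2.1 What Gaussian references certify

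**Proof of Theorem 2.1(a).** In both parts we may assume $\mathcal K<\infty$. Each $q_x$ then has finite divergence from a nondegenerate Gaussian, so it has a density and finite second moments.

Let $\mu_x$ be the mean of $q_x$ and put $e_x=\mathrm{KL}(q_x\|\mathcal N(\mu_x,I))$. Then $\mathrm{KL}(q_x\|\mathcal N(m,I))=e_x+\frac12\|\mu_x-m\|^2$, and therefore
$$\mathcal K\ge\mathbb Ee_X+\tfrac12\mathbb E\|\mu_X-\mathbb E[\mu_X|Y]\|^2.$$
Let $\beta\ge1$, and let $V$ be feasible for $\Psi(\beta)$ and independent of $Z$ given $X$. Bounding $I(X;Z|V)$ with the reference $\mathcal N(\mathbb E[\mu_X|V],I)$ gives
$$I(X;Z)\le I(X;V)+\mathbb Ee_X+\tfrac12\mathbb E\|\mu_X-\mathbb E[\mu_X|V]\|^2\le I(X;V)+\beta\mathcal K.\tag{3}$$
By the law of total variance, a constant $V$ is feasible for $\beta=1/(1-\rho^2)$. This proves (a). □

**Proof of Theorem 2.1(b).** We apply the maximal-correlation inequality to second-moment matrices, after normalizing and truncating them.

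*Step 1: a capped information bound.* For every distribution $r_0$,
$$I(X;Z)\le\mathbb E\min\{\mathrm{KL}(q_X\|r_0),L\}.\tag{4}$$
To see this, let $\mathcal B=\{x:\mathrm{KL}(q_x\|r_0)>L\}$, let $b=\mathbb P(X\in\mathcal B)$, and put $r'=(1-b)r_0+\sum_{x\in\mathcal B}p(x)q_x$. Then
$$I(X;Z)\le\mathbb E\,\mathrm{KL}(q_X\|r')\le\mathbb E\big[\mathbf 1_{X\notin\mathcal B}\mathrm{KL}(q_X\|r_0)\big]+(1-b)\log\tfrac1{1-b}+b(L-1).$$
The middle term is at most $b$, which proves Eq. (4).

*Step 2: reduction to matrices.* Let $g_x$ be the Gaussian with the mean and covariance of $q_x$, and now put $e_x=\mathrm{KL}(q_x\|g_x)$. For Gaussian $r$, the function $\log(g_x/r)$ is quadratic, so $\mathrm{KL}(q_x\|r)=e_x+\mathrm{KL}(g_x\|r)$.

For $g=\mathcal N(\mu,\Sigma)$, let $A(g)$ be the covariance of $(\xi,\xi\mu+\Sigma^{1/2}N)$, where $\xi\in\mathbb R$ and $N\in\mathbb R^d$ are independent standard Gaussians. Every positive definite matrix $B$ of size $d+1$ is the covariance of $(\sigma\xi,\sigma\xi m+\Sigma'^{1/2}N)$ for some $\sigma,m,\Sigma'$. The chain rule gives
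$$D(A(g)\|B)=\tfrac12\ell(\sigma^{-2})+\mathrm{KL}(g\|\mathcal N(m,\Sigma')).$$
Set $A_x=A(g_x)$, $B_y=A(r_y)$ and $\kappa=\mathbb ED(A_X\|B_Y)$. Then $\mathcal K=\mathbb Ee_X+\kappa$. Moreover, Eq. (4) implies
$$I(X;Z)\le\mathbb Ee_X+\mathbb E\min\{D(A_X\|B),L\}\quad\text{for every }B\succ0.\tag{5}$$
Since $D$ is invariant under congruence, both facts persist if we replace every $A_x,B_y$ by $MA_xM^\top,MB_yM^\top$ for an invertible $M$.

*Step 3: normalization.* Let $T=5L$, so that $\ell(T)\ge2L$. Write $\hat a=\min\{a,T\}$, and let $\hat A$ be the matrix obtained by truncating the eigenvalues of $A$ in this way. The function
$$\chi(a)=\int_1^a\frac{\min\{v,T\}-1}{v}\,dv$$
is nonnegative and $C^1$, and it tends to infinity at $0$ and at $\infty$. Hence $\mathbb E\operatorname{tr}\chi(MA_XM^\top)$ attains its minimum over invertible $M$. After applying the minimizing congruence, we may assume the minimizer is $I$.

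Differentiating along $M=I+tH$ gives $\operatorname{tr}\big(H\,\mathbb E[A_X\chi'(A_X)]\big)=0$ for every symmetric $H$. Since $a\chi'(a)=\hat a-1$,
$$\mathbb E\hat A_X=I.\tag{6}$$

*Step 4: truncation contracts the divergence.* Let $A,B\succ0$ have orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$. The weights $w_{ij}=\langle u_i,v_j\rangle^2$ are doubly stochastic, so
$$D(A\|B)=\tfrac12\sum_{i,j}w_{ij}\,\ell(a_i/b_j),\qquad\|A-B\|^2=\sum_{i,j}w_{ij}(a_i-b_j)^2.$$
Truncation preserves the eigenvectors, and $\hat a/\hat b$ lies between $a/b$ and $1$. Also, $\ell''(v)=v^{-2}$ and Taylor's theorem give $(a-b)^2\le2\max\{a,b\}^2\ell(a/b)$. Therefore
$$D(\hat A\|\hat B)\le D(A\|B),\qquad\|\hat A-\hat B\|^2\le4T^2D(A\|B).\tag{7}$$

*Step 5: the class averages are close to the identity.* Put $\bar A_y=\mathbb E[\hat A_X|Y=y]$, $v_0=\mathbb E\|\hat A_X-I\|^2$ and $v_1=\mathbb E\|\bar A_Y-I\|^2$. By Eq. (6) and the definition of $\rho$, applied to each entry, $v_1\le\rho^2v_0$. Conditional means minimize squared error, so Eq. (7) gives
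$$v_0-v_1=\mathbb E\|\hat A_X-\bar A_Y\|^2\le\mathbb E\|\hat A_X-\hat B_Y\|^2\le4T^2\kappa.$$
It follows that
$$v_1\le4T^2\kappa\,\frac{\rho^2}{1-\rho^2}.\tag{8}$$

*Step 6: conclusion.* Let $\kappa_y=\mathbb E[D(\hat A_X\|\bar A_y)|Y=y]$. The Gaussian KL formula gives, for every $B\succ0$,
$$\mathbb E[D(\hat A_X\|B)|Y=y]=\kappa_y+D(\bar A_y\|B).\tag{9}$$
Taking $B=\hat B_y$ and using Eq. (7) shows that $\mathbb E\kappa_Y\le\kappa$.

If $\hat A_x\ne A_x$, then $D(\hat A_x\|I)\ge\ell(T)/2\ge L$. So truncation does not change the divergence from $I$ once it is capped at $L$. Jensen's inequality and Eq. (9) with $B=I$ now give
$$\mathbb E\min\{D(A_X\|I),L\}=\mathbb E\min\{D(\hat A_X\|I),L\}\le\kappa+\mathbb E\min\{D(\bar A_Y\|I),L\}.$$

If $\|A-I\|\le1/2$, then $D(A\|I)\le\|A-I\|^2$, because $\ell(v)\le2(v-1)^2$ for $v\ge1/2$. Otherwise $L\le4L\|A-I\|^2$. The last expectation is therefore at most $4Lv_1$. By Eqs. (5) and (8),
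$$I(X;Z)\le\mathbb Ee_X+\kappa+16LT^2\kappa\,\frac{\rho^2}{1-\rho^2},$$
which implies Eq. (1). □

**Proof of Corollary 2.2.** Marcus et al. (2018) prove that for every $k\ge3$ and every $K$ there is a $k$-regular bipartite multigraph on $K+K$ vertices whose biadjacency matrix has second singular value at most $2\sqrt{k-1}$. Let $(X,Y)$ be the endpoints of a uniformly random edge.

Both marginals are uniform, and $\rho$ equals that singular value divided by $k$. Thus $\rho^2\le4/k$. Since $H(X|Y)\le\log k$, the encoder $Z=X$ gives
$$G_{\rm id}(\beta)\ge\log K-(1+\beta)\log k.$$
For (a), take $k=8$. For (b), take $k=\lceil\log^4K\rceil\le\log^5K$ and note that $L=1+\log K$. Theorem 2.1 gives $I(Y;Z)\le I(X;Z)\le\beta_0\mathcal K$, with $\beta_0=2$ and $\beta_0=1+C/\log K$ respectively. The gain thus vanishes for $\beta\ge\beta_0$. For $\beta>\beta_0$, an optimum must have $\mathcal K=0$, and hence $I(X;Z)=0$. □

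#### A.2.2 The Gaussian embedding

We first construct scalar Gaussians $\gamma_{t,s}$, indexed by a site $t>0$ and a level $s\ge1$. Let $a(t)=2\sqrt{\log(e+t)}$. Then
$$a(t)\ge2,\qquad a(2t)\le\sqrt2\,a(t),\qquad\Phi(-a(t))\le\tfrac12(e+t)^{-2}.$$
Define
$$\begin{aligned}\text{iso:}\quad&h(t,s)=a(t)\big(\operatorname{clip}(t/s;1,2)-1\big),&&\gamma_{t,s}=\mathcal N\big(1-h(t,s),\,1\big),\\ \text{diag:}\quad&h(t,s)=\operatorname{clip}(t/s;1,a(t)),&&\gamma_{t,s}=\mathcal N\big(0,\,h(t,s)^{-2}\big).\end{aligned}$$
Say that a sample *fires* if it exceeds $1$. In both cases this has probability $\Phi(-h(t,s))$. Define the total firing rate and the total divergence by
$$S(s)=\int_0^\infty\Phi(-h(t,s))\,dt,\qquad J(s,s')=\int_0^\infty\mathrm{KL}(\gamma_{t,s}\|\gamma_{t,s'})\,dt.$$
We will use the equivalence
$$\Delta(s,s')\asymp\frac{(s-s')^2}{s+s'}\log\Big(e+\frac s{s'}\Big).\tag{10}$$
It holds because the ratio of the two sides is a continuous positive function of $s/s'$ with finite positive limits at $0$, $1$ and $\infty$.

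**Lemma A.1.** *In both constructions:*

(i) *$1/7\le S(1)\le2$, and $S$ is Lipschitz with $1/6\le S'\le2$ almost everywhere.*

(ii) *$J(s,s')\lesssim\omega_{\mathcal F}(a(s')^2)\,\Delta(s,s')$ for all $s,s'\ge1$.*

*Proof of (i).* The interval $t\le1$ contributes at least $\Phi(-1)>1/7$ to $S(1)$. For iso, $S(1)\le1+\int\Phi(-a(t))\,dt\le2$. For diag, $S(1)\le\int[\Phi(-t)+\Phi(-a(t))]\,dt\le2$.

The integrand of $S$ is nondecreasing and locally Lipschitz in $s$. By Tonelli's theorem, it suffices to bound the integral over $t$ of its $s$-derivative. For iso, the substitution $t=s(1+v)$ turns this integral into
$$\int_0^1\phi(a_vv)\,a_v(1+v)\,dv,\qquad a_v=a(s(1+v))\in[a(s),\sqrt2\,a(s)].$$
This lies between $(\Phi(2\sqrt2)-\frac12)/\sqrt2>1/3$ and $\sqrt2$. For diag, the substitution $t=sv$ gives the integral of $v\phi(v)$ over a set that contains $(1,2)$ and lies in $(1,\infty)$. This is between $\phi(1)-\phi(2)>1/6$ and $\phi(1)$.

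*Proof of (ii).* Put $R=s/s'$, $\bar s=\max\{s,s'\}$, $A'=a(s')^2\ge4$ and $A=a(\bar s)^2$. Then
$$A'\le A\le A'+4\max\{0,\log R\}.\tag{11}$$

For iso, the two Gaussians agree when $t\ge2\bar s$. For smaller $t$, their means differ by at most $a(2\bar s)\cdot2|s-s'|/\bar s$. Hence $J\le8A(s-s')^2/\bar s$. By Eqs. (10) and (11), this is $\lesssim A'\Delta(s,s')$.

For diag, the integrand of $J$ is $\frac12\ell(\theta)$, where $\theta=(h(t,s')/h(t,s))^2$ lies between $1$ and $R^2$. The integrand vanishes unless $t<\bar s\,a(t)$. For such $t$,
$$a(t)^2\le A+2\log\big(a(t)^2\big)\le A+(2/e)\,a(t)^2,$$
so $a(t)^2\le4A$ and $t\le2\bar s\sqrt A$. There are three cases.

*Case $1/2\le R\le3$.* Here $\ell(\theta)\lesssim(R-1)^2$ and $A\lesssim A'$. Thus $J\lesssim s'\sqrt{A'}(R-1)^2\lesssim\sqrt{A'}\,\Delta$.

*Case $R<1/2$.* Here $A=A'$ and $1/(4A')\le\theta\le1$, so $\ell(\theta)\le\log(4A')$. Since $\Delta\gtrsim s'$, we get $J\lesssim\sqrt{A'}\log(A')\,\Delta$.

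In these two cases, the factor multiplying $\Delta$ is $\lesssim A'/\log A'$.

*Case $R>3$.* Here $\Delta\gtrsim s\log R$. Wherever the integrand is nonzero, $h(t,s)=\max\{1,t/s\}$ and $h(t,s')\le2\sqrt A$. With $M=\min\{R,2\sqrt A\}\ge3$, it follows that $\ell(\theta)\le\theta\le\min\{M^2,4As^2/t^2\}$. Integrating gives $J\le2sM\sqrt A$, so
$$J/\Delta\lesssim M\sqrt A/\log R.$$
If $\log R>A'$, then $A\le5\log R$, and the right side is at most $10$. Otherwise $A\le5A'$. Since $v/\log v$ increases for $v\ge e$,
$$\frac{M\sqrt A}{\log R}\le\frac{M\sqrt A}{\log M}\le\frac{2A}{\log(2\sqrt A)}\lesssim\frac{A'}{\log A'}.\qquad\square$$

**Proof of Theorem 2.3.** *Construction.* Put $\lambda=\log(1/\delta)$. Let $W$ be a Poisson process on $\mathcal U\times(0,\infty)$ with intensity $(\lambda\delta/S(1))\,Q\otimes dt$. For a distribution $P$, define $F_P(u)$ and $s_P(u)\ge1$ by
$$F_P(u)=1+\frac{P(u)}{\delta Q(u)},\qquad S(s_P(u))=S(1)F_P(u).$$
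Lemma A.1(i) shows that $s_P(u)$ exists and is unique. To each point $(u,t)$ of $W$, attach an independent coordinate with law $\gamma_{t,s_P(u)}$.

The levels $s_P(u)$ are bounded uniformly in $P$ and $u$, and $t/a(t)\to\infty$. Hence there is a $t_0$ such that $h(t,s_P(u))=a(t)$ for all $t>t_0$ and all $P,u$. Coordinates with $t>t_0$ have laws that do not depend on $P$, so the decoder can generate them itself. Let $\Gamma_W(P)$ be the joint law of the remaining coordinates, of which there are almost surely finitely many. If there are none, use one dummy standard Gaussian coordinate.

*(a)* The decoder picks a firing point uniformly at random and outputs its mark $u$. If no point fires, it samples from $Q$. By Poisson thinning, the numbers of firing points with the various marks are independent Poisson variables with means
$$\frac{\lambda\delta}{S(1)}Q(u)S(s_P(u))=\lambda\big(P(u)+\delta Q(u)\big).$$
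These sum to $\lambda(1+\delta)$ for every $P$. Given that some point fires, the output has law $(P+\delta Q)/(1+\delta)$. The output law is therefore $(1-\delta')P+\delta'Q$, where
$$1-\delta'=\frac{1-e^{-\lambda(1+\delta)}}{1+\delta}\ge1-2\delta.$$

*(b)* KL is additive over independent coordinates. Campbell's formula for sums over a Poisson process then gives
$$\mathbb E_W\mathrm{KL}\big(\Gamma_W(P)\|\Gamma_W(P')\big)=\frac{\lambda\delta}{S(1)}\sum_uQ(u)\,J\big(s_P(u),s_{P'}(u)\big).$$
By Lemma A.1(i), the map $F\mapsto s$ is bi-Lipschitz with universal constants and sends $1$ to $1$. Thus $s\asymp F$, and Eq. (10) gives $\Delta(s_P,s_{P'})\asymp\Delta(F_P,F_{P'})$. The log-sum inequality gives
$$\delta\sum_uQ(u)\,\Delta\big(F_P(u),F_{P'}(u)\big)\le\sum_u\Delta\big(P(u),P'(u)\big)=\mathrm{KL}(P\|P').$$
Finally, $P'\le KQ$ implies $a(s_{P'}(u))^2\lesssim\log(K/\delta)$. Lemma A.1(ii) now yields Eq. (2). □

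#### A.2.3 The price

**Lemma A.2.** *For $0<\alpha<1$ and $P\ll Q$,*
$$\mathrm{KL}\big((1-\alpha)P+\alpha Q\,\|\,Q\big)\ge(1-4\sqrt\alpha)\,\mathrm{KL}(P\|Q).$$

*Proof.* Let $\psi(v)=(1+v)\log(1+v)-v$ and $t=1-\alpha$. Since $\mathrm{KL}(P\|Q)=\mathbb E_Q\psi(P/Q-1)$, it suffices to compare $\psi(tv)$ with $\psi(v)$.

For $v\ge0$, the formula $\psi(v)=v^2\int_0^1\frac{1-w}{1+wv}\,dw$ gives $\psi(tv)\ge t^2\psi(v)\ge(1-2\alpha)\psi(v)$.

For $-1\le v<0$, we have $\psi(v)=\sum_{j\ge2}|v|^j/(j(j-1))\ge v^2/2$. Therefore
$$\psi(v)-\psi(tv)\le v^2\sum_{j\ge2}\frac{1-t^j}{j(j-1)}=v^2\alpha\log(e/\alpha)\le4\sqrt\alpha\,\psi(v).\qquad\square$$

**Proof of Theorem 2.4(a).** It suffices to consider ideal encoders $U$ with finite range. Indeed, finite quantizations approximate $I(Y;U)$ and increase neither $I(X;U|Y)$ nor $I(X;U)$.

Apply Theorem 2.3 with $Q=P_U$ and $\delta=\varepsilon^2/32$, taking $W$ independent of $(X,Y)$. Define
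$$q^W_x=\Gamma_W(P_{U|x}),\qquad r^W_y=\Gamma_W(P_{U|y}).$$
The assumption on the labels gives $P_{U|y}\le KQ$. Also, $\omega_{\mathcal F}(\log(K/\delta))\lesssim\log(1/\varepsilon)\,\omega_{\mathcal F}(\log K)$. Averaging Eq. (2) over $(X,Y)$ gives
$$\mathbb E_W\mathcal K(q^W,r^W)\le\kappa\,I(X;U|Y),\qquad\kappa=C\log^2(1/\varepsilon)\,\omega_{\mathcal F}(\log K).$$

The decoded variable $\hat U$ has law $(1-\delta')P_{U|y}+\delta'Q$ given $Y=y$, and marginal law $Q$. Since $4\sqrt{\delta'}\le\varepsilon$, data processing and Lemma A.2 give
$$I(Y;Z|W)=I(Y;Z,W)\ge I(Y;\hat U)\ge(1-\varepsilon)I(Y;U).\tag{12}$$
Each fixed value of $W$ defines an admissible model, whose gain is at most $G_{\mathcal F}(\beta)$. Averaging over $W$,
$$G_{\mathcal F}(\beta)\ge(1-\varepsilon)I(Y;U)-\beta\kappa I(X;U|Y)\ge(1-\varepsilon)\big[I(Y;U)-2\kappa\beta I(X;U|Y)\big].$$
Taking the supremum over $U$ proves (a). The resulting models need no shared randomness. □

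**Proof of Theorem 2.4(b).** The upper bounds follow from (a) with $\varepsilon=1/2$ and from $\Pi_{\rm full}\le\Pi_{\rm diag}$.

For the lower bounds, take $\beta=2$ on the tasks of Corollary 2.2. For large $K$ the relevant Gaussian gain is zero, so any admissible factor $\kappa$ must satisfy $G_{\rm id}(2\kappa)=0$. For iso this forces $1+2\kappa\ge\log K/\log8$. For full it forces $1+2\kappa\ge\log K/(5\log\log K)$. □

#### A.2.4 The common-covariance objective

We use the following identity of Guo et al. (2005). For a vector $\mu_X$ and independent standard Gaussian noise $N$,
$$I(X;\sqrt s\,\mu_X+N)=\tfrac12\int_0^s\operatorname{mmse}(t)\,dt.\tag{13}$$
Here $\operatorname{mmse}(t)$ is the minimum mean squared error for estimating $\mu_X$ from $\sqrt t\,\mu_X+N$. It is continuous and nonincreasing in $t$.

**Proof of Theorem 2.5(a).** If $\rho<1$, Theorem 2.1(a) gives $I(Y;Z)\le\bar\eta I(X;Z)\le\bar\eta\,\mathcal K/(1-\rho^2)$. This proves the upper bound, which is vacuous when $\rho=1$.

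Choose $g$ with $\operatorname{Var}g(X)=1$ and $\operatorname{Var}\mathbb E[g(X)|Y]=\rho^2$. Take $Z=\sqrt s\,g(X)+N$ and $m_y=\sqrt s\,\mathbb E[g(X)|Y=y]$. Then $\mathcal K=s(1-\rho^2)/2$. By Eq. (13), as $s\to0$,
$$I(Y;Z)\ge I(X;Z)-\mathcal K=s\rho^2/2+o(s).$$
Hence $\beta_{\rm iso}\ge\rho^2/(1-\rho^2)$. This also settles the case $\rho=1$.

Next, repeat the construction of Theorem 2.4(a) with $\varepsilon=1/2$, but use $r_y^W=\Gamma_W(Q)$ for every $y$. Eq. (2) with $K=1$ and Eq. (12) give
$$G_{\rm iso}(\beta)\ge\tfrac12I(Y;U)-C\beta I(X;U)$$
for every $U$ with finite range. Hence $\beta_{\rm iso}\ge\bar\eta/(2C)$. Combining the two lower bounds,
$$\frac{\bar\eta}{1-\rho^2}=\bar\eta+\bar\eta\,\frac{\rho^2}{1-\rho^2}\le(2C+1)\beta_{\rm iso}.\qquad\square$$

**Proof of Theorem 2.5(b).** The upper bound follows from Eq. (3) and $I(Y;Z)\le I(X;Z)$.

For the lower bound, identify a channel $V$ with the law $\nu$ of its posterior $P_{X|V}$. These laws are exactly the probability measures on the simplex with barycenter $P_X$, and they form a weakly compact convex set. Put
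$$I(\nu)=\int\mathrm{KL}(p\|P_X)\,d\nu(p),\qquad C_\nu=\int(\operatorname{diag}p-pp^\top)\,d\nu(p).$$
Both are continuous and affine in $\nu$. Let $C_Y$ be the corresponding matrix for $V=Y$. The constraint defining $\Psi(b)$ is $C_\nu\preceq bC_Y$, and it is satisfied by $V=X$. Therefore
$$\Psi(b)=\min_\nu\sup_{M\succeq0}\Big[I(\nu)+\tfrac12\operatorname{tr}M(C_\nu-bC_Y)\Big].$$
The bracket is continuous and affine in each argument, both domains are convex, and the domain of $\nu$ is compact. The minimax theorem (Sion, 1958) lets us exchange the minimum and the supremum.

Fix $M$ and write it as the Gram matrix of vectors $\mu_x$. Choose $V=Z=\mu_X+N$, with references $\mathcal N(\mathbb E[\mu_X|Y=y],I)$. Then $\frac12\operatorname{tr}MC_Y=\mathcal K$, and Eq. (13) gives $\frac12\operatorname{tr}MC_\nu=\frac12\operatorname{mmse}(1)\le I(X;Z)$. With $b=2\beta+2$, the bracket is at most
$$2I(X;Z)-b\mathcal K\le2I(Y;Z)-(b-2)\mathcal K\le2G_{\rm iso}(\beta).$$
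Taking the supremum over $M$ completes the proof. □

### A.3 RELATED WORK

**Variational bottlenecks.** Geiger & Fischer (2020) compare the marginal and conditional variational bounds with each other. Painsky & Tishby (2017) bound the ideal curve from below by Gaussianizing the data. We compare the best Gaussian conditional objective with the ideal objective, uniformly over tasks. The ideal CEB threshold and the question of data-adaptive anchors are taken from Anonymous (2026).

**Channel simulation.** Selecting an output from a shared Poisson process is the method of Li & El Gamal (2018). Liu et al. (2024) randomize the selection to preserve privacy, and Li (2026) obtains the optimal additive constant in the description length. These description-length bounds are relative to a fixed proposal and contain an additive overhead. Theorem 2.3 controls the divergence between two encoded distributions multiplicatively, as a conditional penalty requires.

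**Embeddings and spectral gaps.** A logarithmic upper bound matched by expanders is the pattern of Bourgain (1985) and Linial et al. (1995) for metric embeddings. Theorem 2.1(a) is a Poincaré argument of that kind. A related logarithm compares spectral gaps with log-Sobolev constants (Diaconis & Saloff-Coste, 1996). Those arguments do not directly cover label-dependent covariances, for which KL is not a squared Hilbert distance. The normalization in Eq. (6) is a robust scatter estimator in the sense of Maronna (1976), used here much as Forster (2002) uses isotropic position.

**Reducing variance by revealing information.** Eldan (2020) and El Alaoui & Montanari (2022) use Gaussian observations to reduce covariance at a small information cost. The lower bound in Theorem 2.5(b) combines their idea with minimax duality.
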